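\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[left=2.2cm,right=2.2cm,top=2.2cm,bottom=2.7cm]{geometry}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dK}{d_{\mathrm K}}
\newcommand{\oM}{\overline M_N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cL}{\mathcal L}

\title[Uniform bounds for the annealed dilute Curie--Weiss model]
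{Uniform Berry--Esseen bounds for the annealed dilute Curie--Weiss model: sharp rates and the critical crossover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We approximate the magnetisation of the annealed dilute Curie--Weiss model by an explicit law with quartic potential. For every system size $N$, edge probability $p$, inverse temperature $\beta$ and external field $h$, the Kolmogorov error is at most $C/\sqrt{N(1-m^2)}$. Here $m$ is the mean-field magnetisation and $C$ is an absolute constant. In the same generality we determine the error up to absolute factors and prove an Edgeworth expansion. Except at the effective critical point itself, we also determine the error of the normal approximation up to absolute factors. At zero field, we show that the optimal constant in front of $N^{-1/2}$ in Eichelsbacher's crossover theorem is of order $1+c^2$, where $c$ is the double-well parameter. For $\beta=1$, $h=0$ and $1/N\le p\le1/4$, the crossover law with $c$ matched to the effective temperature is asymptotically correct if and only if $pN^{7/8}\to\infty$. In the same range, the normal approximation conditional on the sign of the magnetisation has error of exact order $\min\{1,p^2N^{3/2}\}$.
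\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Let $N\ge1$ and $p\in(0,1]$. Let $\varepsilon_{ij}$, $1\le i,j\le N$, be independent Bernoulli variables of mean $p$, viewed as the edges of a random directed graph. For $\sigma\in\{-1,1\}^N$ put $M_N=\sum_i\sigma_i$ and $\oM=M_N/N$. The \emph{annealed dilute Curie--Weiss model} with inverse temperature $\beta>0$ and external field $h$ gives $\sigma$ a probability proportional to
\[
 \E_\varepsilon\exp\Big\{\frac{\beta}{2pN}\sum_{i,j=1}^N\varepsilon_{ij}\sigma_i\sigma_j+hM_N\Big\}.
\]
Define the \emph{effective inverse temperature}
\begin{equation}\label{eq:b}
 b=N\log\frac{1-p+pe^{t}}{1-p+pe^{-t}}>0,\qquad t=\frac{\beta}{2pN}.
\end{equation}
As a function of $s\in\{-1,1\}$, the average $\E_\varepsilon e^{t\varepsilon_{ij}s}$ is proportional to $e^{bs/(2N)}$. The annealed law is therefore the classical Curie--Weiss law
\begin{equation}\label{eq:CW}
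 \P(\sigma)\propto\exp\Big\{\frac b{2N}M_N^2+hM_N\Big\}.
\end{equation}
We take this reduction from \cite{ADS,Eic}. By spin reversal we may, and always do, assume $h\ge0$.

Let $m\in[0,1)$ be the largest solution of $m=\tanh(bm+h)$, and put
\begin{equation}\label{eq:par}
 q=1-m^2,\qquad n=Nq,\qquad \chi=\frac{q}{1-bq},\qquad \theta=\sqrt N(b-1).
\end{equation}
The susceptibility $\chi\in(0,\infty]$ is infinite only for $(b,h)=(1,0)$. We use the three normalisations
\[
 X_N=\frac{M_N-Nm}{\sqrt{N\chi}},\qquad
 \widehat X_N=\frac{M_N-\E M_N}{\sqrt{\Var M_N}},\qquad
 W_N=\frac{M_N}{N^{3/4}}.
\]
Let $Z$ be standard normal. For $c\ge0$ let $Y_c$ have density $Z_c^{-1}\exp\{cx^2/48-x^4/12\}$. We write $\dK$ for the Kolmogorov distance.

Apostel, D\"oring and Schubert \cite{ADS} proved Berry--Esseen bounds for fixed $\beta<1$ and $h$ when $p^3N^2\to\infty$. Eichelsbacher \cite[Theorems~3.3 and~4.14]{Eic} assumed only $pN\to\infty$ and obtained, for large $N$,
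\begin{align}
 \dK(X_N,Z)+\dK(\widehat X_N,Z)&\le C(\beta,h)N^{-1/2}
 &&(\beta<1\text{ and }h\text{ fixed}),\label{eq:old1}\\
 \dK(W_N,Y_c)&\le C(c)\big\{N^{-1/2}+|\theta-c/24|\big\}
 &&(\beta=1,\ h=0,\ \theta\to c/24).\label{eq:old2}
\end{align}
The second estimate covers $p$ of order $N^{-3/4}$ and larger. No limit theorem is proved there for $\beta=1$ and $p\ll N^{-3/4}$. The proof of \eqref{eq:old2} uses the Stein factor $Z_c/4$, and $\log Z_c\sim c^2/768$ as $c\to\infty$.

For the classical model \eqref{eq:CW}, the limit theorems of Ellis and Newman \cite{EN} were given the rate $N^{-1/2}$ in \cite{CS,EL}. Fixed nonzero fields and fixed low temperatures are treated in \cite{CFS}, and local limit theorems in \cite{BRR,JKLM}. Size-dependent temperatures appear in \cite{EL,SZZ,BBE}. In particular, \cite{BBE} gives a Kolmogorov bound $C(\theta)N^{-1/2}$ at $h=0$ for each fixed $\theta$. The closest uniform result known to us is that of Cattaneo, He and Yu \cite[Lemma~7.1]{CHY}. It also allows independent multipliers, and has error $O(N^{-1/2}\log^3N)$ uniformly for $b\in[0,1]$ at $h=0$. At the single point $(b,h)=(1,0)$, first-order corrections were found by Can and Pham \cite{CP} for tail probabilities and by Rapin and Swan \cite{RS} for Lipschitz test functions.

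From now on, $C$, $\alpha$, $n_0$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are positive \emph{absolute} constants. They do not depend on $N,p,\beta,h$ or $c$.

Our first result is one approximation that holds for all parameters. Put
\begin{equation}\label{eq:akappa}
 a=\frac{\artanh m}{m}-b,\qquad
 \kappa=\frac1{8m^2}\Big(1-\frac{q\artanh m}{m}\Big),
\end{equation}
with the limiting values $a=1-b$ and $\kappa=1/12$ if $m=0$. Let $Q$ have density
\begin{equation}\label{eq:f}
 f(x)=\frac{e^{-NV(x)}}{\cZ},\qquad
 V(x)=\frac a2(x-m)^2+\frac\kappa q(x^2-m^2)^2,\qquad x\in\R,
\end{equation}
where $\cZ$ is the normalising constant. Theorem~\ref{thm:main} shows that
\begin{equation}\label{eq:intro-main}
 \dK(\oM,Q)\le\frac{C}{\sqrt{N(1-m^2)}}\le\frac{C\cosh(b+h)}{\sqrt N}
 \qquad\text{for all }N,p,\beta\text{ and }h\ge0,
\end{equation}
and it determines the left-hand side up to absolute factors. The range includes bounded mean degree, every approach to the critical point, and the coexistence of two wells of unequal mass. Theorem~\ref{thm:edge} refines \eqref{eq:intro-main} to an Edgeworth expansion with remainder $O(1/n)$. In the critical window the expansion gives a continuous approximation with error of order $N^{-3/4}$, the best order that the lattice allows.

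Our second result replaces \eqref{eq:old1} by a two-sided estimate. Whenever $(b,h)\ne(1,0)$,
\[
 \dK(X_N,Z)\asymp\min\Big\{1,\ \frac{1+m\chi^2}{\sqrt{N\chi}}+\frac{\chi^2}{N}+\1_{\{b>1\}}e^{-2Nhm}\Big\}.
\]
The same holds for $\widehat X_N$ with the last term multiplied by $Nm^2/\chi$ (Theorem~\ref{thm:normal}).

Our third result sharpens \eqref{eq:old2}. For $h=0$, all $N,p,\beta$ and all $c\ge0$,
\[
 \dK(W_N,Y_c)\le C\Big\{\frac{1+c^2}{\sqrt N}+\Big|\theta-\frac c{24}\Big|\Big\}.
\]
If $c=24\theta$, the distance has exact order $\min\{1,(1+c^2)N^{-1/2}\}$ (Theorem~\ref{thm:cross}). At $\beta=1$ this reveals a second dilution threshold, $p\asymp N^{-7/8}$, at which $Y_{24\theta}$ ceases to approximate $W_N$. We also obtain the conditional central limit theorem for $\beta=1$, $h=0$ and $1/N\le p\ll N^{-3/4}$, with its exact rate (Corollary~\ref{cor:nominal}).

The proofs use Stirling's formula, as in \cite{CP,JKLM}, rather than Stein's method. Uniformity comes from expanding the entropy in the variable $x^2$ about $m^2$, which treats both wells at once and leaves a sum of two squares. The lower bounds rest on one estimate for comparison laws with polynomial potential, Proposition~\ref{prop:lower}.

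Section~\ref{sec:prelim} collects the facts on $b$ and on the law of $Q$. Section~\ref{sec:uniform} proves the expansion and \eqref{eq:intro-main}. Section~\ref{sec:normal} deals with normal approximation and Section~\ref{sec:critical} with the crossover.

\section{The effective inverse temperature and the quartic law}\label{sec:prelim}

\subsection{The effective inverse temperature}

The following identity is an exact version of the Taylor estimates in \cite[Lemmas~2.1 and~4.1]{Eic}. We need it only to express our results in terms of $p$.

\begin{lemma}[Effective temperature]\label{lem:b}
With $t$ as in \eqref{eq:b} and $K(x)=\cosh x-1$,
\begin{equation}\label{eq:bexact}
 b=\beta+\frac{\beta(1-p)(1-2p)}{t}\int_0^t\frac{K(x)}{1+2p(1-p)K(x)}\,dx.
\end{equation}
In particular, $b\le2pN\sinh(\beta/(2pN))$. If $\beta=1$, then $\theta\ge-1$ for all $p$, $b\le2$ for $p\ge1/N$, and $b-1\asymp(pN)^{-2}$ for $1/N\le p\le1/4$.
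\end{lemma}

\begin{proof}
The derivative of $x\mapsto\log\{(1-p+pe^x)/(1-p+pe^{-x})\}$ is
\[
 \frac{2p+2p(1-p)K(x)}{1+2p(1-p)K(x)}=2p+\frac{2p(1-p)(1-2p)K(x)}{1+2p(1-p)K(x)}.
\]
Integrating over $[0,t]$ and using $2pN=\beta/t$ gives \eqref{eq:bexact}. It follows that $|b/\beta-1|\le t^{-1}\sinh t-1$, which is at most $t^2$ for $t\le1$.

Let $\beta=1$. If $p\le1/2$, then $b\ge1$. If $p>1/2$, then $t\le1/N$ and $|\theta|\le N^{-3/2}$. If $p\ge1/N$, then $t\le1/2$, so $b\le2$ and the integrand in \eqref{eq:bexact} is $\asymp x^2$. The last assertion follows.
\end{proof}

\subsection{The free energy as a sum of squares}

For $|x|\le1$ let
\[
 I(x)=\frac{1+x}2\log(1+x)+\frac{1-x}2\log(1-x),\qquad G(x)=I(x)-\frac b2x^2-hx.
\]
Then $I(x)=J(x^2)$ with $J(s)=\sum_{j\ge1}s^j/(2j(2j-1))$, and
\begin{equation}\label{eq:Jseries}
 2J'(s)=\sum_{j\ge0}\frac{s^j}{2j+1},\qquad
 J''(s)=\sum_{j\ge0}\frac{j+1}{2(2j+3)}\,s^j.
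\end{equation}
The coefficients of $J''$ lie in $[1/6,1/4]$. Hence
\begin{equation}\label{eq:Jbounds}
 \frac{j!}{6(1-s)^{j+1}}\le J^{(j+2)}(s)\le\frac{j!}{4(1-s)^{j+1}},\qquad 0\le s<1,\ j\ge0.
\end{equation}
Since $I'(m)=\artanh m$ and $I''(m)=1/q$, the parameters in \eqref{eq:akappa} satisfy
\begin{equation}\label{eq:ident}
 a=2J'(m^2)-b,\qquad am=h,\qquad \kappa=\frac q2J''(m^2),\qquad
 \frac1\chi=\frac1q-b=a+\frac{8\kappa m^2}{q}.
\end{equation}
We have $a\ge0$, because $m=0$ occurs only for $h=0$ and $b\le1$. Set $\gamma=q^2J'''(m^2)/6$. By \eqref{eq:Jseries} and \eqref{eq:Jbounds},
\begin{equation}\label{eq:kg}
 \frac1{12}\le\kappa\le\frac18,\qquad
 \frac{m^2}{12}\le\kappa-\frac q{12}\le\frac{m^2}8,\qquad
 \frac1{36}\le\gamma\le\frac1{24}.
\end{equation}
From \eqref{eq:Jseries} and the two expressions for $1/\chi$ we also read off
\begin{equation}\label{eq:chi}
 a\le\frac1\chi\le\frac1q;\qquad
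 \frac1\chi\asymp\frac{m^2}q\ \text{ if }b\ge1\text{ or }m^2\ge\frac12;\qquad
 a\ge\frac{m^2}3\ \text{ if }b\le1.
\end{equation}

\begin{lemma}[Decomposition of the free energy]\label{lem:G}
For $|x|\le1$ put $v=(x^2-m^2)/q$. Then $G(x)-G(m)=\frac a2(x-m)^2+D(x)$, where
\[
 D(x)\ge\frac{qv^2}{12(1+|v|)},\qquad D(1)\le\frac q4,\qquad
 D(x)=q\{\kappa v^2+\gamma v^3+O(v^4)\}\ \text{ for }|v|\le\frac12.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:ident}, the decomposition holds with
\[
 D(x)=J(x^2)-J(m^2)-J'(m^2)(x^2-m^2)=q^2v^2\int_0^1(1-r)J''(m^2+rqv)\,dr.
\]
Here $1-(m^2+rqv)=q(1-rv)\le q(1+|v|)$, and $v=1$ at $x=1$. So \eqref{eq:Jbounds} with $j=0$ gives the two inequalities. The expansion follows from Taylor's theorem and \eqref{eq:Jbounds} with $j=2$.
\end{proof}

\subsection{Scales of the quartic law}

The width of the well of $f$ at $m$ is measured by
\begin{equation}\label{eq:ell}
 \ell=\big(N/\chi+\sqrt N\big)^{-1/2}\le1.
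\end{equation}
Introduce the functions
\[
 T(x)=\sqrt{Na}\,(x-m),\qquad U(x)=\sqrt{N/q}\,(x^2-m^2),\qquad \psi(u)=\frac u2-\gamma u^3.
\]
Then $NV=T^2/2+\kappa U^2$, and $v=U/\sqrt n$ in Lemma~\ref{lem:G}. In the variable $y=(x-m)/\ell$ we have $T=u_0y$ and $U=u_1y+u_2y^2$, where
\[
 u_0=\ell\sqrt{Na},\qquad u_1=2m\ell\sqrt{N/q},\qquad u_2=\ell^2\sqrt{N/q}.
\]
Finally, put
\[
 \eta=\frac1{N\ell},\qquad \tau=u_1+u_2,\qquad
 \zeta(x)=\frac{\big||x|-m\big|}{\ell},\qquad
 \cE=\exp\Big\{-\frac{T^2}4-\frac{|U|}{24}\Big\}.
\]
The function $\cE$ serves as an envelope: $(1+|T|+|U|)^je^{-NV}\lesssim\cE$ for each fixed $j$.

\begin{lemma}[Uniform scale estimates]\label{lem:scales}
The following hold for all parameters.
\begin{enumerate}
\item[(i)] $u_0+u_1+u_2\asymp1$. If $\theta\ge-1$, then $\tau\asymp1$.
\item[(ii)] $\min\{1,n^{-3/4}\}\lesssim\eta\lesssim n^{-1/2}$.
\item[(iii)] $\cE\lesssim e^{-\alpha\zeta}$ and $|\psi(U)|\lesssim\tau(1+\zeta^6)$ on $\R$.
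\item[(iv)] $\cZ\asymp\ell$, $f\le f(m)=1/\cZ$, and $f\asymp1/\ell$ on $[m,m+\ell]$. Moreover $\E\psi(U(Q))^2\lesssim\tau^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:ident} and \eqref{eq:ell},
\begin{equation}\label{eq:uid}
 u_0^2+2\kappa u_1^2=\ell^2N/\chi=1-\sqrt q\,u_2.
\end{equation}
Thus $u_0+u_1+u_2\gtrsim1$ and $u_0,u_1\lesssim1$. If $m^2\le1/2$, then $u_2\le q^{-1/2}\lesssim1$. Otherwise $u_2=u_1\ell/(2m)\lesssim1$. If $\theta\ge-1$, then $1/\chi=m^2/q+1-b\le m^2/q+N^{-1/2}$. Hence $1=\ell^2(N/\chi+\sqrt N)\le u_1^2/4+2u_2$, and $\tau\gtrsim1$.

(ii) We have $\eta^2=(N\chi)^{-1}+N^{-3/2}\le2/n$. If $m^2\le1/2$, then $\eta\ge N^{-3/4}\ge(2n)^{-3/4}$. Otherwise $\chi\asymp q$ by \eqref{eq:chi}, and $\eta\gtrsim n^{-1/2}$.

(iii) Write $|x^2-m^2|=\ell\zeta\,(|x|+m)$ and use $\max\{m,\ell\zeta\}\le|x|+m\le2m+\ell\zeta$. This gives
\[
 \max\{u_1\zeta/2,\ u_2\zeta^2\}\le|U|\le u_1\zeta+u_2\zeta^2.
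\]
Also $|T|\ge u_0\zeta$. By (i), $T^2+|U|\gtrsim\zeta$ for $\zeta\ge1$, which bounds $\cE$. The estimate for $\psi(U)$ follows from $|U|\le\tau(\zeta+\zeta^2)$ and $\tau\lesssim1$.

(iv) We have $V\ge0=V(m)$ and $e^{-NV}\lesssim e^{-\alpha\zeta}$. By (i), $NV\lesssim1$ on $[m,m+\ell]$. All assertions follow from these facts and (iii).
\end{proof}

\section{Uniform quartic approximation and an Edgeworth expansion}\label{sec:uniform}

\subsection{The expansion}

Let $\delta=2/N$ and $\cL=-1+\delta\mathbb Z$. For $x\in\cL$ define
\[
 w(x)=\sqrt{\frac{\pi n}2}\;2^{-N}\binom{N}{N(1+x)/2}e^{NI(x)}\,e^{-N\{G(x)-G(m)\}}
\]
if $|x|\le1$, and $w(x)=0$ otherwise. By \eqref{eq:CW}, $\P(\oM=x)$ is proportional to $w(x)$. We shall use
\begin{equation}\label{eq:binom}
 2^{-N}\binom{N}{N(1+x)/2}e^{NI(x)}\le1,
\end{equation}
which holds because the left-hand side is a binomial probability with parameter $(1+x)/2$. Equality holds at $x=1$.

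\begin{lemma}[Uniform local expansion]\label{lem:local}
Let $n\ge1$ and $g=e^{-NV}\{1+n^{-1/2}\psi(U)\}$. Then
\[
 |w-g|\lesssim\cE/n\ \text{ on }\cL,\qquad\qquad |g|+\ell|g'|+\ell^2|g''|\lesssim\cE\ \text{ on }\R.
\]
The second estimate also holds for $e^{-NV}$ in place of $g$.
\end{lemma}

\begin{proof}
First let $x\in\cL$ satisfy $|U|\le n^{1/6}/2$. Then $|v|\le1/2$ and $1-x^2=q(1-v)\ge q/2$. Stirling's formula $j!=\sqrt{2\pi j}\,(j/e)^je^{r_j}$, where $0<r_j<1/(12j)$ for $j\ge1$ \cite{Rob}, shows that the left-hand side of \eqref{eq:binom} equals
\[
 \sqrt{\frac2{\pi N(1-x^2)}}\,\exp\Big\{O\Big(\frac1{N(1-x^2)}\Big)\Big\}.
\]
Together with Lemma~\ref{lem:G}, this gives
\begin{align*}
 \log w(x)&=-\frac12\log(1-v)-\frac{T^2}2-n\{\kappa v^2+\gamma v^3+O(v^4)\}+O\Big(\frac1n\Big)\\
 &=-NV+\frac{\psi(U)}{\sqrt n}+O\Big(\frac{1+U^4}n\Big).
\end{align*}
The last two terms are bounded in the present range. Exponentiating, we obtain $|w-g|\lesssim n^{-1}(1+U^6)e^{-NV}\lesssim\cE/n$.

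Now let $|U|>n^{1/6}/2$, so that $n\lesssim U^6$. Then $n|g|\lesssim\cE$. If $|x|\le1$, Lemma~\ref{lem:G} and $n\ge1$ give
\[
 ND(x)\ge\frac{U^2}{12(1+|U|)}\ge\frac{|U|-1}{12}.
\]
So $nw\lesssim|U|^9e^{-T^2/2-|U|/12}\lesssim\cE$ by \eqref{eq:binom}. If $|x|>1$, then $w=0$. This proves the first estimate.

For the second, use the chain rule, Lemma~\ref{lem:scales}(i) and the identities
\[
 \ell T'=u_0,\qquad T''=0,\qquad (\ell U')^2=u_1^2+4u_2U,\qquad \ell^2U''=2u_2.\qedhere
\]
\end{proof}

Let $S(z)$ be $1/2$ minus the fractional part of $N(z+1)/2$. This is the sawtooth function familiar from Esseen's expansion for lattice sums \cite{Ess}. Put $\mu=\E\psi(U(Q))$.

\begin{theorem}[Uniform Edgeworth expansion]\label{thm:edge}
For all $N\ge1$, $p\in(0,1]$, $\beta>0$, $h\ge0$ and $z\in\R$,
\begin{equation}\label{eq:edge}
 \P(\oM\le z)=\int_{-\infty}^zf(x)\Big\{1+\frac{\psi(U(x))-\mu}{\sqrt n}\Big\}dx+\frac2NS(z)f(z)+O\Big(\frac1n\Big).
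\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:scales}, the two corrections to $\P(Q\le z)$ in \eqref{eq:edge} are $O(\tau/\sqrt n)$ and $O(\eta)$. Both are therefore $O(n^{-1/2})$. The claim is thus trivial for $n<n_0$, and we may assume that $n$ is large.

The function $S$ has slope $-1/\delta$ and unit jumps on $\cL$. Integration by parts gives
\[
 \delta\sum_{x\in\cL,\,x\le z}g(x)=\int_{-\infty}^zg+\delta S(z)g(z)-\delta\int_{-\infty}^zSg'.
\]
Since $S$ has a primitive bounded by $\delta/8$, a second integration by parts bounds the last term by $C\delta^2\int|g''|\lesssim\delta^2/\ell\lesssim\ell/n$. Here we used $\delta/\ell=2\eta\lesssim n^{-1/2}$. Replacing $g(z)$ by $e^{-NV(z)}$ in the middle term costs $O(\delta/\sqrt n)=O(\ell/n)$. Moreover, $\delta\lesssim\ell$ and Lemma~\ref{lem:scales}(iii) give $\delta\sum_{\cL}\cE\lesssim\ell$. By Lemma~\ref{lem:local} and $\cZ\asymp\ell$,
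\[
 \frac\delta\cZ\sum_{x\in\cL,\,x\le z}w(x)=\int_{-\infty}^zf\Big\{1+\frac{\psi(U)}{\sqrt n}\Big\}+\delta S(z)f(z)+O\Big(\frac1n\Big).
\]
Letting $z\to\infty$ shows that the full sum equals $1+\mu/\sqrt n+O(1/n)$. Dividing by it proves \eqref{eq:edge}.
\end{proof}

Let $n\ge1$, and let $x_0$ be the point of $\cL$ in $[m,m+\delta)$. Comparing the jumps of the two sides of \eqref{eq:edge} and using $|f'|\lesssim\ell^{-2}$, we find
\begin{equation}\label{eq:atom}
 \P(\oM=x_0)=\delta f(x_0)+O\Big(\frac1n\Big)=\frac2{N\cZ}+O\Big(\frac1n\Big).
\end{equation}

\subsection{A lower bound for polynomial potentials}

The corrected potential
\begin{equation}\label{eq:Psi}
 \Psi=NV-\frac{\psi(U)}{\sqrt n}=\frac{T^2}2+\kappa U^2-\frac U{2\sqrt n}+\frac{\gamma U^3}{\sqrt n}
\end{equation}
is a polynomial of degree six. The next proposition says that a good comparison law with polynomial potential must reproduce each of its nonconstant coefficients.

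\begin{proposition}[Coefficient lower bound]\label{prop:lower}
Let $\nu$ be a finite measure on $\R$ without atoms. Put
\[
 \Delta=\sup_A|\P(\oM\in A)-\nu(A)|,
\]
where $A$ runs over the intervals in $[0,\infty)$, including single points. Then $\Delta\gtrsim\min\{1,\eta\}$.

Suppose in addition that $\nu$ has density $e^{-\widetilde V}$ on $[m,m+\ell]$, where $\widetilde V$ is a polynomial of degree at most six. Write $(\Psi-\widetilde V)(m+\ell y)=\sum_{j=0}^6d_jy^j$. Then
\[
 \Delta\gtrsim\min\Big\{1,\ \eta+\sum_{j=1}^6|d_j|\Big\}.
\]
\end{proposition}

If $\nu$ is a probability measure, then $\Delta\le2\dK(\oM,\nu)$.

\begin{proof}
By \eqref{eq:atom} and Lemma~\ref{lem:scales}(ii) and (iv), we can fix $n_0$ such that $\Delta\ge\P(\oM=x_0)\gtrsim\eta$ for $n\ge n_0$.

For $n<n_0$ we show that $\P(\oM=1)\gtrsim1$, which gives both claims. Since $a\le1/q$ and $1-m\le q$, Lemma~\ref{lem:G} gives $N\{G(1)-G(m)\}\le3n/4$. For $x=-1+2j/N$ with $0\le j\le N$, the same lemma and $v^2/(1+|v|)\ge-v-1$ give
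\[
 N\{G(x)-G(m)\}\ge\frac{N(1-x^2)}{12}-\frac n6\ge\frac{\min\{j,N-j\}-n}6.
\]
By \eqref{eq:binom}, $\P(\oM=1)\ge e^{-n}/(2\sum_{j\ge0}e^{-j/6})\gtrsim1$.

It remains to prove the second claim for $n\ge n_0$. On $[m,m+\ell]$ the function $\psi(U)-\mu$ is bounded. On this interval put $f_1=f\exp\{(\psi(U)-\mu)/\sqrt n\}$, so that $f_1\asymp1/\ell$. By Theorem~\ref{thm:edge} and $1/n\lesssim\eta$, every interval $A=(z_1,z_2]\subset[m,m+\ell]$ satisfies
\[
 \Big|\int_A(e^{-\widetilde V}-f_1)\Big|\le\Delta+C\eta\lesssim\Delta.
\]
Now $e^{-\widetilde V}=f_1e^{P(y)}$, where the polynomial $P$ differs from $\sum_{j\ge1}d_jy^j$ by a constant. We can split $[0,1]$ into at most seven intervals on each of which $P$ does not change sign. Summing over them gives
\[
 \Delta\gtrsim\int_0^1|e^{P}-1|\,dy\gtrsim\int_0^1\min\{1,|P|\}\,dy.
\]
We may assume $P\ne0$. Let $\|P\|$ be the sum of the absolute values of its coefficients. On $[0,1]$ we have $\min\{1,|P|\}\ge\min\{1,\|P\|\}\,|P|/\|P\|$. All norms on polynomials of degree at most six are equivalent, so $\int_0^1|P|\gtrsim\|P\|$. Hence $\Delta\gtrsim\min\{1,\|P\|\}$. Together with $\Delta\gtrsim\eta$ this proves the claim.
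\end{proof}

\subsection{The uniform Berry--Esseen theorem}

\begin{theorem}[Sharp Berry--Esseen bound for all parameters]\label{thm:main}
Let $N\ge1$, $p\in(0,1]$, $\beta>0$ and $h\ge0$ be arbitrary. With $Q$ and $\ell$ as in \eqref{eq:f} and \eqref{eq:ell},
\begin{equation}\label{eq:main}
 \dK(\oM,Q)\asymp\min\Big\{1,\ \frac1{N\ell}+\frac{\ell(2m+\ell)}{1-m^2}\Big\}\lesssim\frac1{\sqrt{N(1-m^2)}}.
\end{equation}
If $b\ge1-N^{-1/2}$, then $\dK(\oM,Q)\asymp\min\{1,n^{-1/2}\}$, where $n=N(1-m^2)$.
\end{theorem}

\begin{proof}
The sum in \eqref{eq:main} equals $\eta+\tau/\sqrt n$. For $n\ge1$, Theorem~\ref{thm:edge} and Lemma~\ref{lem:scales} give
\[
 \dK(\oM,Q)\lesssim\eta+\frac\tau{\sqrt n}+\frac1n\lesssim\eta+\frac\tau{\sqrt n}.
\]
For $n<1$ we have $\eta\gtrsim1$, and the upper bound is trivial.

For the lower bound apply Proposition~\ref{prop:lower} with $\widetilde V=NV+\log\cZ$. By \eqref{eq:Psi}, $d_1=-u_1/(2\sqrt n)$ and $d_2=-u_2/(2\sqrt n)$, so $|d_1|+|d_2|=\tau/(2\sqrt n)$. The remaining assertions follow from Lemma~\ref{lem:scales}(i) and (ii).
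\end{proof}

Since $q^{-1/2}=\cosh(bm+h)\le\cosh(b+h)$, this proves \eqref{eq:intro-main}. The correction involving $\psi$ can be built into the comparison law. Let $Q^\sharp$ have density proportional to $f\{1+\psi(U)/(2\sqrt n)\}^2$.

\begin{corollary}[Asymptotically best continuous approximation]\label{cor:best}
For $n\ge n_0$,
\[
 \dK(\oM,Q^\sharp)=\frac1{N\cZ}+O\Big(\frac1n\Big)=\big\{1+O(n^{-1/4})\big\}\inf_Y\dK(\oM,Y),
\]
where the infimum is over all $Y$ with a continuous distribution function.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:scales}(iv), the distribution function of $Q^\sharp$ differs from the integral in \eqref{eq:edge} by $O(1/n)$. Since $|S|\le1/2$ and $f\le1/\cZ$, we get $\dK(\oM,Q^\sharp)\le1/(N\cZ)+C/n$. Every $Y$ as above is at distance at least half the atom \eqref{eq:atom} from $\oM$. Finally, $1/(N\cZ)\asymp\eta\gtrsim n^{-3/4}$.
\end{proof}

\section{Normal approximation at high and low temperature}\label{sec:normal}

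In this section $(b,h)\ne(1,0)$, so that $\chi<\infty$. Put
\[
 \Lambda=\frac{1+m\chi^2}{\sqrt{N\chi}}+\frac{\chi^2}N,\qquad
 R=m\sqrt{N/\chi},\qquad
 \omega=\1_{\{b>1\}}e^{-2Nhm}.
\]
The quantity $\Lambda$ accounts for the lattice and for the cubic and quartic terms of the potential. The quantity $\omega$ accounts for the second well, which lies near $X_N=-2R$. Let $X_N^+$ have the law of $X_N$ conditioned on $M_N\ge0$.

\begin{theorem}[Exact order of the normal approximation]\label{thm:normal}
For all $N,p,\beta$ and $h\ge0$ with $(b,h)\ne(1,0)$,
\begin{equation}\label{eq:normal}
 \dK(X_N,Z)\asymp\min\{1,\Lambda+\omega\},\qquad
 \dK(\widehat X_N,Z)\asymp\min\{1,\Lambda+R^2\omega\}.
\end{equation}
If $b>1$, then also
\begin{equation}\label{eq:cond}
 \dK(X_N^+,Z)\asymp\min\{1,\Lambda\}\asymp\min\Big\{1,\frac1{m^2\sqrt n}\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
We speak of Case~A if $b\le1$ and $m^2\le1/2$, and of Case~B otherwise. In Case~B, \eqref{eq:chi} gives $\chi\asymp q/m^2$. Hence $\Lambda\asymp m^{-2}N^{-1/2}+m^{-4}N^{-1}$ if $m^2\le1/2$, and $\Lambda\asymp n^{-1/2}$ if $m^2>1/2$. Thus
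\begin{equation}\label{eq:caseB}
 \min\{1,\Lambda\}\asymp\min\Big\{1,\frac1{m^2\sqrt n}\Big\}\quad\text{and}\quad R\gtrsim m^2\sqrt n\qquad\text{in Case B}.
\end{equation}

\emph{Step 1: all three distances are $\gtrsim\min\{1,\Lambda\}$.}
Apply Proposition~\ref{prop:lower} to the normal law with which $\oM$ is being compared. For $X_N^+$, multiply this law by $\P(M_N\ge0)$. In each case $\Delta$ is at most twice the distance in question, and $\widetilde V$ is quadratic. By \eqref{eq:Psi},
\[
 d_3=2\kappa u_1u_2+\frac{\gamma u_1^3}{\sqrt n},\qquad
 d_4=\kappa u_2^2+\frac{3\gamma u_1^2u_2}{\sqrt n}.
\]
So each distance is $\gtrsim\min\{1,\eta+u_1u_2+u_2^2\}$. If $\chi^2>N$, then $u_2\ge1/2$ and the claim follows. If $\chi^2\le N$, then $\ell^2\asymp\chi/N$ and
\begin{equation}\label{eq:ugauss}
 \eta\asymp(N\chi)^{-1/2},\qquad u_1\asymp m\sqrt{\chi/q},\qquad u_2\asymp\chi/\sqrt n.
\end{equation}
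Since $q\le1$, this gives $\eta+u_1u_2+u_2^2\gtrsim\Lambda$.

In view of Step~1 we may assume that $\Lambda$ is smaller than a suitable absolute constant. Then $\chi^2\le N$, so \eqref{eq:ugauss} holds, and
\begin{equation}\label{eq:small}
 \eta+u_1u_2+u_2^2+\tau/\sqrt n\lesssim\Lambda.
\end{equation}
Indeed, for $m^2\le1/2$ this follows from $\chi\ge q\ge1/2$. For $m^2>1/2$ it follows from $\Lambda\asymp n^{-1/2}$, $u_2\lesssim n^{-1/2}$ and $\tau\lesssim1$. By Lemma~\ref{lem:scales}(ii), $n$ is large and $1/n\lesssim\Lambda$. In Case~B, \eqref{eq:caseB} also gives $1/R\lesssim\Lambda$, so $R$ is large.

\emph{Step 2: the main well.}
Let $\xi=(x-m)\sqrt{N/\chi}$, so that $|\xi|\asymp|y|$. Let $\mathcal D=\R$ in Case~A and $\mathcal D=[0,\infty)$ in Case~B. Then $\cE\lesssim e^{-\alpha|\xi|}$ on $\mathcal D$. In Case~B this is Lemma~\ref{lem:scales}(iii). In Case~A, \eqref{eq:ident} and \eqref{eq:chi} give $1/\chi\le a+2m^2\le7a$, so that $T^2\ge\xi^2/7$.

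By \eqref{eq:uid},
\[
 NV=\frac{\xi^2}2+\kappa(2u_1u_2y^3+u_2^2y^4).
\]
Combine this with $|e^{-r}-e^{-r'}|\le|r-r'|(e^{-r}+e^{-r'})$, Lemma~\ref{lem:local}, Lemma~\ref{lem:scales}(iii) and \eqref{eq:small}. After decreasing $\alpha$ we obtain
\begin{equation}\label{eq:localgauss}
 |w(x)-e^{-\xi^2/2}|\lesssim\Lambda e^{-\alpha|\xi|},\qquad x\in\cL\cap\mathcal D.
\end{equation}
In the variable $\xi$ the lattice has mesh $2/\sqrt{N\chi}\le2\Lambda$. The functions $\xi^je^{-\xi^2/2}$, $j=0,1,2$, have bounded variation. Their Riemann sums over any interval therefore differ from their integrals by $O(\Lambda)$. In Case~B the omitted range $\xi<-R$ contributes $O(1/R)=O(\Lambda)$ to these integrals.

Write $\P_+$ and $\E_+$ for probability and expectation given $\oM\in\mathcal D$. Summing \eqref{eq:localgauss} and normalising gives
\begin{equation}\label{eq:mainwell}
 \sup_z|\P_+(X_N\le z)-\P(Z\le z)|+|\E_+X_N|+|\E_+X_N^2-1|\lesssim\Lambda,
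\end{equation}
as well as $\E_+e^{2\alpha_1|X_N|}\lesssim1$ for an absolute constant $\alpha_1>0$. This completes the proof of \eqref{eq:cond}.

Let $s^2=\Var X_N$. If $|s^2-1|\le1/2$, the mean value theorem gives
\begin{equation}\label{eq:affine}
 \dK(\widehat X_N,Z)\le\dK(X_N,Z)+C\{|\E X_N|+|s^2-1|\}.
\end{equation}
In Case~A we have $\P_+=\P$ and $\omega=0$, so \eqref{eq:normal} follows. From now on we are in Case~B.

\emph{Step 3: the second well.}
By \eqref{eq:CW}, $\P(M_N=-k)=e^{-2hk}\P(M_N=k)$. Hence $P_-:=\P(M_N<0)\le1/2$. Put $\lambda=h\sqrt{N\chi}$, so that $\lambda R=Nhm$. For $j\in\{0,2\}$,
\begin{equation}\label{eq:reflect}
 \E\big[|X_N|^j;M_N<0\big]=(1-P_-)\,\E_+\big[(2R+X_N)^je^{-2\lambda(R+X_N)};X_N>-R\big].
\end{equation}
Restricting to $-1\le X_N\le0$ and using \eqref{eq:mainwell} gives $P_-\gtrsim\omega$.

For an upper bound we may replace $\lambda$ by $\min\{\lambda,\alpha_1/2\}$, since $R+X_N>0$. The exponential moment from Step~2 then bounds \eqref{eq:reflect} by $CR^j(e^{-2Nhm}+e^{-\alpha_1R})$. Here $R^2e^{-\alpha_1R}\lesssim1/R\lesssim\Lambda$. If $b\le1$, then $m^2>1/2$ and $hm=am^2\ge1/12$ by \eqref{eq:chi}. Since $R^2\le N^2/n\le N^2$, in that case $R^2e^{-2Nhm}\lesssim1/N\lesssim\Lambda$. We have shown that
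\begin{equation}\label{eq:second}
 \omega\lesssim P_-\lesssim\omega+\Lambda,\qquad \E[X_N^2;M_N<0]\lesssim R^2\omega+\Lambda.
\end{equation}

\emph{Step 4: conclusion.}
By \eqref{eq:mainwell} and \eqref{eq:second}, $\dK(X_N,Z)\lesssim\Lambda+\omega$. Since $|X_N|\ge R\ge1$ on $\{M_N<0\}$, the same estimates give $|\E X_N|+|\E X_N^2-1|\lesssim\Lambda+R^2\omega$. The upper bound for $\widehat X_N$ follows from \eqref{eq:affine} if this quantity is small, and is trivial otherwise.

Next,
\[
 \omega\lesssim P_-\le\dK(X_N,Z)+\P(Z<-R)\lesssim\dK(X_N,Z)+\Lambda.
\]
Together with Step~1 this is the lower bound for $X_N$.

For $\widehat X_N$, the conditional means of $X_N$ on $\{M_N\ge0\}$ and $\{M_N<0\}$ differ by at least $R/2$. The law of total variance gives
\[
 s^2\ge(1-P_-)(1-C\Lambda)+P_-(1-P_-)\frac{R^2}4\ge1-C\Lambda+\frac{P_-R^2}{16}.
\]
Thus $R^2\omega\lesssim|s^2-1|+\Lambda$. Apply Proposition~\ref{prop:lower} to the normal law with the mean and variance of $\oM$. By \eqref{eq:Psi} and \eqref{eq:uid},
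\[
 d_2=\frac{\ell^2N}{2\chi}(1-s^{-2})-\frac{u_2}{2\sqrt n}.
\]
Here $\ell^2N/\chi\ge1/2$, $|1-s^{-2}|\ge\frac12\min\{1,|s^2-1|\}$ and $u_2/\sqrt n\lesssim\Lambda$. Consequently
\[
 \min\{1,R^2\omega\}\lesssim\min\{1,|d_2|\}+\Lambda\lesssim\dK(\widehat X_N,Z),
\]
where the last inequality uses Step~1 again.
\end{proof}

\begin{remark}
We record three consequences.
\begin{enumerate}
\item Fix $\beta<1$, $h$, and $d>0$ with $2d\sinh(\beta/(2d))<1$. If $pN\ge d$, Lemma~\ref{lem:b} keeps $b$ away from $1$, so $\chi$ stays in a compact subset of $(0,\infty)$. Both distances in \eqref{eq:normal} are then of exact order $N^{-1/2}$, with constants depending on $\beta,h,d$. Thus \eqref{eq:old1} is sharp and does not require $pN\to\infty$. The hyperbolic sine is familiar from annealed models on sparse graphs \cite{GGHP}.
\item For $h=0$ and $b<1$, both distances are of order
\[
 \min\Big\{1,\ \sqrt{\frac{1-b}N}+\frac1{N(1-b)^2}\Big\}.
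\]
The scale $1-b\asymp N^{-1/4}$ in \cite[Theorem~1.4(3)]{EL} is therefore the exact boundary for the rate $N^{-1/2}$. The error is smallest, of order $N^{-3/5}$, when $1-b\asymp N^{-1/5}$.
\item Let $b$ stay in a compact subset of $(1,\infty)$ and let $0\le h\le1$. Then $X_N\Rightarrow Z$ if and only if $Nh\to\infty$. In contrast, $\widehat X_N\Rightarrow Z$ if and only if $2Nhm-\log N\to\infty$.
\end{enumerate}
\end{remark}

\section{The crossover law and nominal criticality}\label{sec:critical}

Throughout this section $h=0$. If $b\le1$, then $m=0$ and $a=1-b$. If $b>1$, then $a=0$, and \eqref{eq:Jseries} and \eqref{eq:ident} give
\begin{equation}\label{eq:bm}
 b-1=\frac{m^2}3+\frac{m^4}5+\frac{m^6}7+\cdots.
\end{equation}
In particular, $q\asymp1$ and $m^2\asymp b-1$ for $1<b\le2$, while $m\gtrsim1$ for $b>2$.

\subsection{Sharp dependence on the double-well parameter}

Put $\theta^*=\theta$ if $\theta\le0$, and $\theta^*=\sqrt N\,m^2/3$ if $\theta>0$. In the latter case, $c=24\theta^*$ is the value for which the modes of $Y_c$ are exactly $\pm N^{1/4}m$.

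\begin{theorem}[Exact order of the crossover approximation]\label{thm:cross}
Let $h=0$ and $c\ge0$, and let $N,p,\beta$ be arbitrary. Then
\begin{equation}\label{eq:cross1}
 \dK(W_N,Y_c)\lesssim\frac{1+c^2}{\sqrt N}+\Big|\theta-\frac c{24}\Big|.
\end{equation}
If $\theta\ge-1$, then more precisely
\begin{equation}\label{eq:cross2}
 \dK(W_N,Y_c)\asymp\min\Big\{1,\ \frac1{\sqrt N}+m^2+\Big|\theta^*-\frac c{24}\Big|\Big\}.
\end{equation}
If $\theta=c/24$, then
\begin{equation}\label{eq:cross3}
 \dK(W_N,Y_c)\asymp\min\Big\{1,\frac{1+c^2}{\sqrt N}\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
We begin with \eqref{eq:cross2}. The density of $N^{-1/4}Y_c$ is $e^{-\widetilde V}$, where $\widetilde V(x)$ equals $Nx^4/12-c\sqrt Nx^2/48$ up to a constant. Since $am=0$, we have $T^2=a\sqrt n\,U$. Substituting $x^2=m^2+\sqrt{q/N}\,U$ gives
\[
 NV-\widetilde V=e_1U+e_2U^2+\text{const},\qquad
 e_1=\frac{\sqrt q}2\Big(\frac c{24}-\theta^*\Big),\qquad e_2=\kappa-\frac q{12}.
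\]
By \eqref{eq:kg}, $m^2/12\le e_2\le m^2/8$.

For the upper bound we may assume $m^2\le1/3$ and $|e_1|\le1$. Then $e_2\le1/24\le\kappa/2$, so
\[
 \big|e^{e_1U+e_2U^2}-1\big|\,e^{-NV}\lesssim(|e_1|+e_2)\,\cE.
\]
Since $\int\cE\lesssim\ell\asymp\cZ$, the laws of $Q$ and $N^{-1/4}Y_c$ are at total variation distance $O(|e_1|+e_2)$. Theorem~\ref{thm:main} gives $\dK(\oM,Q)\lesssim N^{-1/2}$, and the upper bound follows.

For the lower bound we use Proposition~\ref{prop:lower}. As $y$ runs through $[0,1]$, $U$ runs through $[0,\tau]$, and $\tau\asymp1$ by Lemma~\ref{lem:scales}(i). Equivalence of norms on cubic polynomials and $\gamma\ge1/36$ give
\[
 \sum_{j=1}^6|d_j|\ge\sup_{0\le u\le\tau}\Big|\Big(e_1-\frac1{2\sqrt n}\Big)u+e_2u^2+\frac\gamma{\sqrt n}u^3\Big|
 \gtrsim|e_1|+e_2+\frac1{\sqrt n}.
\]
If $m^2\ge1/2$, then $e_2\gtrsim1$. Otherwise $q\asymp1$. In both cases the lower bound in \eqref{eq:cross2} follows.

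If $1<b\le2$, then \eqref{eq:bm} gives $m^2\asymp\theta/\sqrt N$ and $\theta-\theta^*\asymp\sqrt N\,m^4\asymp\theta^2/\sqrt N$. If $b>2$, then $m\gtrsim1$ and $\theta^2/\sqrt N\ge1$. If $-1\le\theta\le0$, then $m=0$ and $\theta^*=\theta$. Hence, for all $\theta\ge-1$,
\[
 \min\big\{1,\ N^{-1/2}+m^2+|\theta^*-\theta|\big\}\asymp\min\big\{1,(1+\theta^2)N^{-1/2}\big\}.
\]
Together with \eqref{eq:cross2}, this proves \eqref{eq:cross3}. In \eqref{eq:cross1} we may assume $|\theta-c/24|\le1$. Then $\theta\ge-1$ and $1+\theta^2\asymp1+c^2$, and the claim follows from \eqref{eq:cross2}, the last display and the triangle inequality.
\end{proof}

For bounded $\theta$, no other choice of quartic potential improves the order $N^{-1/2}$, but the corrected law does.

\begin{proposition}[Quartic and corrected laws in the critical window]\label{prop:window}
Let $h=0$ and $b\le2$. If the logarithm of the density of $Y$ is a polynomial of degree at most four, then
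\[
 \dK(\oM,Y)\gtrsim(1+|\theta|)^{-3}N^{-1/2}.
\]
On the other hand, $\dK(\oM,Q^\sharp)\asymp(1+|\theta|)^{1/2}N^{-3/4}$.
\end{proposition}

\begin{proof}
By \eqref{eq:chi} and \eqref{eq:bm}, $q\asymp1$ and $1/\chi\asymp|b-1|$. So $\ell^{-2}\asymp(1+|\theta|)\sqrt N$. It follows that $u_2\asymp(1+|\theta|)^{-1}$ and $\eta\asymp(1+|\theta|)^{1/2}N^{-3/4}$. For a potential of degree at most four, Proposition~\ref{prop:lower} applies with $d_6=\gamma u_2^3/\sqrt n$. This gives the first claim. For $n\ge n_0$, with $n_0$ large enough, Corollary~\ref{cor:best} gives $\dK(\oM,Q^\sharp)\asymp\eta$. For $n<n_0$, $N$ is bounded, and both sides are $\asymp1$ by Proposition~\ref{prop:lower}.
\end{proof}

\subsection{The dilution regimes at nominal criticality}

\begin{corollary}[Sharp rates at $\beta=1$]\label{cor:nominal}
Let $\beta=1$ and $h=0$. For all $p\in[1/N,1]$,
\[
 \dK(\oM,Q)\asymp N^{-1/2}.
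\]
For $1/N\le p\le1/4$,
\begin{align*}
 \dK(W_N,Y_{24\theta})&\asymp\min\big\{1,\ N^{-1/2}+p^{-4}N^{-7/2}\big\},\\
 \inf_{c\ge0}\dK(W_N,Y_c)&\asymp N^{-1/2}+(pN)^{-2},\\
 \dK(X_N^+,Z)&\asymp\min\big\{1,\ p^2N^{3/2}\big\}.
\end{align*}
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:b}, $\theta\ge-1$ and $b\le2$. So $n\asymp N$, and the first claim follows from Theorem~\ref{thm:main}. For $1/N\le p\le1/4$, the same lemma and \eqref{eq:bm} give $m^2\asymp b-1\asymp(pN)^{-2}$ and $\theta\asymp p^{-2}N^{-3/2}$. Insert these relations into \eqref{eq:cross3}, \eqref{eq:cross2} and \eqref{eq:cond}, respectively.
\end{proof}

\begin{remark}
For $1/N\le p\le1/4$ there are thus two thresholds. Each well is asymptotically Gaussian, in the sense that $X_N^+\Rightarrow Z$, exactly when $pN^{3/4}\to0$. This supplies the conditional limit theorem left aside in \cite[Proposition~4.3(3)]{Eic}. The law of $Y_{24\theta}$ approximates that of $W_N$ exactly when $pN^{7/8}\to\infty$. The law \eqref{eq:f} keeps the rate $N^{-1/2}$ across both thresholds.
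\end{remark}

\begin{thebibliography}{99}

\bibitem{ADS} F.~Apostel, H.~D\"oring and K.~Schubert, \emph{Fine asymptotics of the magnetization of the annealed dilute Curie--Weiss model}, arXiv:2603.09672.

\bibitem{BRR} A.~D.~Barbour, A.~R\"ollin and N.~Ross, \emph{Error bounds in local limit theorems using Stein's method}, arXiv:1707.05995.

\bibitem{BBE} Y.~Barhoumi-Andr\'eani, M.~Butzek and P.~Eichelsbacher, \emph{A surrogate by exchangeability approach to the Curie--Weiss model}, arXiv:2305.06872.

\bibitem{CP} V.~H.~Can and V.-H.~Pham, \emph{A Cram\'er type moderate deviation theorem for the critical Curie--Weiss model}, arXiv:1709.04267.

\bibitem{CHY} M.~D.~Cattaneo, Y.~He and R.~R.~Yu, \emph{Robust inference for the direct average treatment effect with treatment assignment interference}, arXiv:2502.13238.

\bibitem{CS} S.~Chatterjee and Q.-M.~Shao, \emph{Nonnormal approximation by Stein's method of exchangeable pairs with application to the Curie--Weiss model}, Ann. Appl. Probab. \textbf{21} (2011), 464--483.

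\bibitem{CFS} L.~H.~Y.~Chen, X.~Fang and Q.-M.~Shao, \emph{From Stein identities to moderate deviations}, Ann. Probab. \textbf{41} (2013), 262--293.

\bibitem{Eic} P.~Eichelsbacher, \emph{Stein's method for the annealed dilute Curie--Weiss model: Berry--Esseen bounds and a critical crossover}, arXiv:2611.35794.

\bibitem{EL} P.~Eichelsbacher and M.~L\"owe, \emph{Stein's method for dependent random variables occurring in statistical mechanics}, Electron. J. Probab. \textbf{15} (2010), 962--988. Theorem numbers refer to arXiv:0908.1909.

\bibitem{EN} R.~S.~Ellis and C.~M.~Newman, \emph{Limit theorems for sums of dependent random variables occurring in statistical mechanics}, Z. Wahrsch. Verw. Gebiete \textbf{44} (1978), 117--139.

\bibitem{Ess} C.-G.~Esseen, \emph{Fourier analysis of distribution functions. A mathematical study of the Laplace--Gaussian law}, Acta Math. \textbf{77} (1945), 1--125.

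\bibitem{GGHP} C.~Giardin\`a, C.~Giberti, R.~van der Hofstad and M.~L.~Prioriello, \emph{Annealed central limit theorems for the Ising model on random graphs}, ALEA Lat. Am. J. Probab. Math. Stat. \textbf{13} (2016), 121--161.

\bibitem{JKLM} J.~Jalowy, Z.~Kabluchko, M.~L\"owe and A.~Marynych, \emph{When does the chaos in the Curie--Weiss model stop to propagate?}, arXiv:2307.05335.

\bibitem{RS} F.~Rapin and Y.~Swan, \emph{Representations of solutions to Stein equations and their derivatives over their support}, arXiv:2609.17881.

\bibitem{Rob} H.~Robbins, \emph{A remark on Stirling's formula}, Amer. Math. Monthly \textbf{62} (1955), 26--29.

\bibitem{SZZ} Q.-M.~Shao, M.~Zhang and Z.-S.~Zhang, \emph{Distributional approximation for general Curie--Weiss models with size-dependent inverse temperatures}, Sankhya A (2024).

\end{thebibliography}
\end{document}
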